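\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\LL{{\mathbb L}}
\def\D{{\cal D}}
\def\G{{\cal G}}
\def\PP{{\cal P}}
\def\e{{\sf e}}
\def\vep{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\title{Uniform pointwise bounds for the distance between a Dyck path and a
Brownian excursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be a uniform Dyck path with $2n$ steps, and let $0<\beta<1/2$. We couple
$S$ with a Brownian excursion $\e_{2n}$ of duration $2n$ so that
$\E(\exp|\e_{2n}(t)-S(t)|^\beta\mid S=s)$ is bounded uniformly in $n$, in the time
$t$ and in the Dyck path $s$. For $\beta>1/2$ this is impossible. In particular,
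$S$ lies within a bounded uniform distance of $\E(\e_{2n}\mid S)$. Hence every
convex $1$-Lipschitz functional of $S$ is dominated, in the increasing convex
order, by the same functional of $\e_{2n}$ plus an absolute constant.
\end{abstract}

\section{Introduction}

For $n\ge1$, write
\[
\D_{2n}=\{(s(i))_{0\le i\le 2n}:\ s(0)=s(2n)=0,\ s(i)\ge0,\ |s(i+1)-s(i)|=1\}
\]
for the set of Dyck paths with $2n$ steps, and let $S$ be uniform in $\D_{2n}$.
Lattice paths are extended to real times by linear interpolation, and $\|\cdot\|$
is the uniform norm. Let $\e$ be the normalized Brownian excursion, and set
\[
\e_{2n}(t)=\sqrt{2n}\,\e\Big(\frac t{2n}\Big)\quad(0\le t\le2n),\qquad
u_{2n}(t)=\frac{S(2nt)}{\sqrt{2n}}\quad(0\le t\le1).
\]
The process $u_{2n}$ converges in law to $\e$ (Kaigh \cite{KAI}). Khorunzhiy and
Marckert \cite{KM} proved that $Q_n(\lambda)=\E\exp(\lambda\max u_{2n})$ is bounded
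in $n$ for each $\lambda>0$.

The map $f\mapsto\exp(\lambda\max f)$ is convex. If the Dyck path were a
conditional expectation of the excursion, up to a bounded error, then Jensen's
inequality would give this bound, and a similar one for every convex Lipschitz
functional. We ask whether such a representation exists. It does, and more is
true: whichever Dyck path is drawn, the excursion can be kept at distance of order
one from it at any given time.

\begin{theorem}\label{main}
(i) For each $\beta\in(0,1/2)$ there is a constant $C_\beta$ such that, for every
$n\ge1$, some coupling of $S$ and $\e_{2n}$ satisfies
\begin{equation}\label{eq:main}
\E\Big(\exp\big(|\e_{2n}(t)-s(t)|^\beta\big)\ \Big|\ S=s\Big)\le C_\beta
\quad\text{for all } s\in\D_{2n},\ t\in[0,2n].
\end{equation}
(ii) For $\beta>1/2$ there is no such constant, even if \eqref{eq:main} is required
only at $t=n$.
\end{theorem}

\begin{corollary}\label{cor}
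There is an absolute constant $K$ such that, for every $n\ge1$, some coupling
satisfies $\|\E(\e_{2n}\mid S)-S\|\le K$. Consequently, if
$F:C[0,1]\to{\mathbb R}$ is convex and $1$-Lipschitz, and
$\phi:{\mathbb R}\to{\mathbb R}$ is convex and non-decreasing, then
\begin{equation}\label{eq:cx}
\E\,\phi\big(F(u_{2n})\big)\le\E\,\phi\Big(F(\e)+\frac K{\sqrt{2n}}\Big).
\end{equation}
In particular $\E\,e^{\lambda F(u_{2n})}\le e^{K\lambda/\sqrt{2n}}\,
\E\,e^{\lambda F(\e)}$ for all $n\ge1$ and all $\lambda>0$.
\end{corollary}

Theorem \ref{main}(i) and Corollary \ref{cor} also hold for the Bernoulli bridge
from $0$ to $0$ and the Brownian bridge, and for the simple random walk and
Brownian motion; see Section \ref{sec:end}. We do not decide the case $\beta=1/2$,
and we do not estimate the constants.

The choice $F=\max$ bounds $Q_n(\lambda)$ by $e^{K\lambda/\sqrt{2n}}$ times its
limit, with no restriction on the size of $\lambda$. The area and the $L^p$ norms
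are other examples. The functional need not be monotone. For instance, distances
in the plane tree with contour $S$ are given by $S(i)+S(j)-2\min_{[i,j]}S$, which is
convex and $4$-Lipschitz in $S$. So the Corollary, with $4K$ in place of $K$,
compares the diameter of a uniform plane tree with that of the tree coded by $\e$.

\subsection{Relations with strong approximation and convex order}

The bound of \cite{KM} was motivated by estimates of high moments of Wigner
matrices. Later, Kousha \cite{KOU} studied the moderate and large deviations of
$\max S$, and Addario-Berry, Devroye and Janson \cite{ADJ} proved sub-Gaussian
tail bounds for the height and width of conditioned Galton--Watson trees. These
results concern particular functionals.

For general Lipschitz functionals, the standard tool is the coupling of Koml\'os,
Major and Tusn\'ady \cite{KMT}. It keeps a walk of $n$ steps within distance of
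order $\log n$ of a Brownian motion, with high probability. Versions for bridges
and other proofs are given in \cite{LT,CHA,DW,KRI}. An error of order one at a
\emph{single} prescribed time is classical, by Tusn\'ady's lemma and its variants
(see \cite{CHA,KRI}). In Theorem \ref{main}, one coupling serves for all times, and
the bound holds for every path, however atypical. The dyadic quantile coupling
does not have this property: given that the walk only goes up, its Brownian path
still fluctuates on the scale $\sqrt n$.

In another direction, van Handel \cite{VH} showed that every centered sub-Gaussian
vector is dominated in convex order by a universal multiple of a standard Gaussian
vector; see also Song and Talagrand \cite{ST}. That theorem is far more general,
but it loses a constant factor. In \eqref{eq:cx} the factor is $1$, and the loss is
additive and tends to $0$. Transport costs that depend on the conditional law of
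one variable given the other go back to Marton \cite{MAR}. Their duality with
convex functions is developed by Gozlan, Roberto, Samson and Tetali \cite{GRST}.

\section{Proof of the Theorem}

We begin by checking that some natural strengthenings are false.

\medskip\noindent{\bf Remark.}
{\it The order $n^{-1/2}$ in \eqref{eq:cx} is optimal. Indeed
$\E\,\e(t)=\sqrt{8t(1-t)/\pi}$ and $S(1)=1$, so that $F(f)=-f(1/2n)$ forces
$K\ge\sqrt{8/\pi}-1$.

Next, let $F$ be the distance to the convex set of $\sqrt{2n}$-Lipschitz functions.
Then $F(u_{2n})=0$. L\'evy's modulus of continuity, on intervals of length
$(\log n)/(8n)$, gives $\E F(\e)\ge c\,n^{-1/2}\log n$ for large $n$. Thus
\eqref{eq:cx} fails for concave functionals, and a supremum over $t$ cannot be put
inside the expectation in \eqref{eq:main}.}
\medskip

As in \cite{KMT}, we cut the path repeatedly at its midpoint. The continuous path,
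however, is built from the short blocks to the long ones. When two blocks are
joined, it takes a lattice value at the junction. We remove this constraint by a
correction that decays away from the junction, so that the rounding errors of
different generations do not accumulate. A steep block is not given the exact
Brownian law. For such a block we only keep an inequality between measures, which
holds because steep stretches are rarer for the walk than for Brownian motion.

Below, $c$ and $C$ are positive constants which may change from line to line and
depend at most on $\beta$. The same applies to the constants in $O(\cdot)$.

\subsection{From Dyck paths to positive bridges}

For real $L,a,b>0$, let $\nu_L^{a,b}$ be the law of the Brownian bridge from $a$ to
$b$ in time $L$, conditioned to stay positive. This is the three-dimensional Bessel
bridge. The conditioning has probability $1-e^{-2ab/L}$, and Brownian motion killed
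at $0$ has transition density
\[
g_L(a,b)=(2\pi L)^{-1/2}\,e^{-(b-a)^2/2L}\,\big(1-e^{-2ab/L}\big).
\]
Call a triple $(L,a,b)$ of positive integers \emph{admissible} if $\Delta:=b-a$ has
the parity of $L$ and $|\Delta|\le L$. Let $\PP_L^{a,b}$ then be the set of positive
paths from $a$ to $b$ with $L$ steps $\pm1$. Thus $S+1$ is uniform in
$\PP_{2n}^{1,1}$. Put
\[
\ell_L(a,b)=\frac{2^{-L}\,\#\PP_L^{a,b}}{2g_L(a,b)}.
\]
We need an upper bound for this ratio that is valid over its whole range. Bounds of
this kind for densities of unconditioned sums are studied by Bobkov and G\"otze
\cite{BG}.

\begin{lemma}\label{local}
There is an absolute constant $C_1$ such that every admissible triple satisfies
\begin{equation}\label{eq:up}
\log\ell_L(a,b)\le\frac{C_1}L-\frac{\Delta^4}{15L^3}.
\end{equation}
Moreover, uniformly over admissible triples with $|\Delta|\le L^{3/4}$,
\begin{equation}\label{eq:llt}
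\log\ell_L(a,b)=-\frac{\Delta^4}{12L^3}+O\Big(\frac1L+\frac{\Delta^2}{L^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Assume $a\le b$, and set $\vep=1/L+\Delta^2/L^2$ and $u=2ab/L$. Let $N(j)$ be the
number of unconstrained paths with $L$ steps and total increment $j$. By the
reflection principle, $\ell_L(a,b)=\ell^0h/H$, where
\[
\ell^0=2^{-L-1}N(\Delta)\sqrt{2\pi L}\,e^{\Delta^2/2L},\qquad
h=1-\frac{N(a+b)}{N(\Delta)},\qquad H=1-e^{-u}.
\]

We first show that $\log(h/H)=O(\vep)$. If $a+b\le L$, then $h=1-e^{-v}$ with
\[
v=2\sum_{i=0}^{a-1}\operatorname{artanh}\frac{\Delta+1+2i}{L+1}.
\]
The numerators add up to $ab$. Hence $v\ge uL/(L+1)$, and $h\ge HL/(L+1)$ by
concavity. The last inequality also holds when $a+b>L$, since then $h=1$.
For the upper bound, note that
\[
(a+b)^2/L^2=\Delta^2/L^2+2u/L\le(1+2u)\vep .
\]
If $a+b\le L/2$, the inequality $\operatorname{artanh}x\le x+x^3$ on $[0,1/2]$ gives
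$v-u\le u(1+2u)\vep$, so that
\[
\frac hH-1\le\frac{v-u}{e^u-1}\le\frac{u(1+2u)}{e^u-1}\,\vep\le C\vep .
\]
If $a+b>L/2$, then $u>1/2$ and $1\le4(1+2u)\vep$. In this case
$h/H-1\le1/(e^u-1)\le C\vep$ as well.

To estimate $\ell^0$, let
$\Gamma(x)=\sum_{k\ge1}x^{2k}/(2k(2k-1))=x^2/2+x^4/12+x^6/30+\cdots$ be the rate
function of the walk. For $\Delta\le L/2$, Stirling's formula gives
\[
\log\ell^0=\Delta^2/2L-L\,\Gamma(\Delta/L)+O(\vep).
\]
If $\Delta\le L^{3/4}$ then $\Delta^6/L^5\le\vep$, and \eqref{eq:llt} follows for
$L\ge16$. For $L<16$ it holds because $\ell^0$ takes finitely many values.
For $\Delta>L/2$, Chernoff's bound $2^{-L}N(\Delta)\le e^{-L\Gamma(\Delta/L)}$ gives
\[
\log\ell^0\le-\frac{\Delta^4}{12L^3}-\frac L{1920}+\frac12\log(2\pi L)
\le-\frac{\Delta^4}{12L^3}+C\vep .
\]
So $\log\ell_L(a,b)\le-\Delta^4/(12L^3)+C\vep$ in all cases. Since
$C\Delta^2/L^2\le\Delta^4/(60L^3)+15C^2/L$, this proves \eqref{eq:up}.
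\end{proof}

\subsection{From perturbed Bessel bridges to Bessel bridges}

For two probability measures on paths, or on ${\mathbb R}$, we write
$W(\mu,\nu)\le r$ if they have a coupling whose two coordinates are almost surely at
distance at most $r$. Equivalently, $\mu T=\nu$ for a Markov kernel $T$ which moves
every point by at most $r$; on the exceptional null set, $T$ is taken to be the
identity. We shall often use that $\mu\le\mu'$ implies $\mu T\le\mu'T$.

Two classical results are needed. Let $A^r$ be the closed $r$-neighborhood of $A$,
and let $\Phi$ be the standard normal distribution function.
\begin{itemize}
\item Strassen's theorem \cite{STR}: on a complete separable metric space,
$W(\mu,\nu)\le r$ as soon as $\mu(A)\le\nu(A^r)$ for all closed $A$.
\item The Gaussian isoperimetric inequality (Borell \cite{BOR}): if a Borel set $E$
has Wiener measure $\Phi(x)$, then the set of paths $B+f$ with $B\in E$, $f(0)=0$
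and $\|f'\|_{L^2}\le r$ has inner Wiener measure at least $\Phi(x+r)$.
\end{itemize}

\begin{lemma}\label{bessel}
Let $L,a,b,a',b'>0$, let $\nu=\nu_L^{a,b}$, and let $\mu$ be a probability measure.

(i) $W(\nu_L^{a,b},\nu_L^{a',b'})\le|a-a'|+|b-b'|$.

(ii) If $z\nu\le\mu\le ze^{\delta}\nu$ for some $z>0$ and $\delta\ge0$, then
$W(\mu,\nu)\le2\sqrt L\,\min(\delta,\sqrt\delta)$.

(iii) If $\mu\le(1+\eta)\nu$ with $0<\eta\le1/4$, then $\mu U=\nu$ for a kernel $U$
which moves each path by at most $2G\sqrt{L\log(1/\eta)}$. Here $G$ is an integer
random variable, independent of the starting path, with $\P(G\ge k)=(2\eta)^k$ for
$k\ge0$.
\end{lemma}

\begin{proof}
By Doob's transform, $\nu$ is the law of the solution of
\[
d\omega(t)=dB(t)+\frac{b\coth\big(b\,\omega(t)/(L-t)\big)-\omega(t)}{L-t}\,dt,
\qquad\omega(0)=a,
\]
where $B$ is a Brownian motion. The drift $\partial_y\log g_{L-t}(y,b)$ is smooth on
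$[0,L)\times(0,\infty)$ and decreasing in $y$. Hence $\omega=\Psi_a(B)$ for a
measurable map $\Psi_a$ defined on a set of full Wiener measure. Let
$\omega=\Psi_a(B)$ and $\tilde\omega=\Psi_{a'}(B+f)$, with $f$ absolutely continuous.
The monotonicity of the drift gives
$\frac d{dt}|\tilde\omega-\omega|\le|f'|$ almost everywhere, so
\begin{equation}\label{eq:lip}
\|\tilde\omega-\omega\|\le|a-a'|+\sqrt L\,\|f'\|_{L^2}.
\end{equation}
Taking $f=0$, and reversing time to change $b$, we get (i).

For (ii), let $A$ be closed, with $\nu(A)=\Phi(x)\in(0,1)$. By \eqref{eq:lip} and
isoperimetry, $\nu(A^{r\sqrt L})\ge\Phi(x+r)$. The function
$\Lambda=\log(\Phi/(1-\Phi))$ satisfies
\[
\Lambda'(y)\ge\frac{\Phi'(y)}{1-\Phi(|y|)}\ge\max(|y|,1/2).
\]
For $r=2\min(\delta,\sqrt\delta)$ we therefore have
$\Lambda(x+r)-\Lambda(x)\ge\max(r^2/4,r/2)\ge\delta$. On the other hand, the
assumption gives $\log(\mu(A)/(1-\mu(A)))\le\Lambda(x)+\delta$. Thus
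$\mu(A)\le\nu(A^{r\sqrt L})$. This is trivial when $\nu(A)\in\{0,1\}$, and
Strassen's theorem applies.

For (iii) we use a splitting of the kind familiar from regeneration of Markov
chains. Define a probability measure $\rho$ by $\nu=(1-2\eta)\mu+2\eta\rho$. Since
$(1-2\eta)(1+\eta)\le1-\eta$, we have $\nu/2\le\rho\le\nu/(2\eta)$. By (ii),
$\rho=\nu T$ for a kernel $T$ which moves paths by at most
$2\sqrt{L\log(1/\eta)}$. Iterating the identity $\nu=(1-2\eta)\mu+2\eta\,\nu T$
yields
\[
\nu=\mu\sum_{k\ge0}(1-2\eta)(2\eta)^k\,T^k .
\]
So $U$ consists in applying $T$ a random number $G$ of times.
\end{proof}

\subsection{From a lattice midpoint to a continuous one}

Under $\nu=\nu_{m+m'}^{a,b}$, the value at time $m$ has density
\begin{equation}\label{eq:q}
q(y)=\frac{g_m(a,y)\,g_{m'}(y,b)}{g_{m+m'}(a,b)}\ \propto\
e^{-y^2/2\sigma^2}\sinh\frac{ay}m\,\sinh\frac{by}{m'},
\qquad\sigma^2=\frac{mm'}{m+m'},
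\end{equation}
for $y>0$. We set $q=0$ elsewhere. Given that this value is $x$, the path has law
$\nu_x=\nu_m^{a,x}\otimes\nu_{m'}^{x,b}$, where $\otimes$ denotes the concatenation
of independent paths. Lemma \ref{bessel}(i), applied on each side, gives
$W(\nu_x,\nu_y)\le|x-y|$. Hence, for laws $\pi,\pi'$ on $(0,\infty)$,
\begin{equation}\label{eq:mix}
W(\pi,\pi')\le r\quad\Longrightarrow\quad
W\Big(\int\nu_x\,\pi(dx),\int\nu_x\,\pi'(dx)\Big)\le r.
\end{equation}

\begin{lemma}\label{oneD}
Let $q$ be as in \eqref{eq:q}, and let $\LL$ be $2\Z$ or $2\Z+1$.

(i) $\big|\sum_{x\in\LL}2q(x)-1\big|\le3/\sigma^2$. The same holds for the
probability density proportional to $e^{\lambda y}q(y)$, for any $\lambda\ge0$.

(ii) The law $\pi$ on $\LL$ proportional to $q$ satisfies $W(\pi,q)\le2$.

(iii) If $\psi$ is $\lambda$-Lipschitz, the probability density $\tilde q$
proportional to $e^\psi q$ satisfies $W(\tilde q,q)\le\lambda\sigma^2$.
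\end{lemma}

Part (iii) is a one-dimensional case of a result of Khudiakova, Maas and Pedrotti
\cite[Proposition 1.1]{KMP}. Its short proof is included.
\medskip

\begin{proof}
Write $q=e^{-V}$ on $(0,\infty)$. Then
$\sigma^{-2}\le V''(y)\le\sigma^{-2}+2/y^2$.

(i) The function $q'$ is absolutely continuous on ${\mathbb R}$. The error of the
trapezoidal rule with step $2$ is at most $\frac12\int|q''|$. Since $\int q''=0$ and
$q''\ge-V''q$, this is at most $\int V''q$. The ratio of $q(y)$ to
$y^2e^{-y^2/2\sigma^2}$ is non-decreasing, so
\[
\int_0^\infty y^{-2}q(y)\,dy\le
\frac{\int_0^\infty e^{-y^2/2\sigma^2}dy}{\int_0^\infty y^2e^{-y^2/2\sigma^2}dy}
=\sigma^{-2}.
\]
Hence $\int V''q\le3/\sigma^2$. A factor $e^{\lambda y}$ with $\lambda\ge0$ affects
none of these steps.

(ii) For $u\in[0,2]$, let $\pi_u$ be the law on $\LL$ proportional to
$q(\cdot+u)$. As $q$ is log-concave, $\pi_u$ is stochastically decreasing in $u$.
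Also $\pi_2$ is $\pi_0=\pi$ shifted by $-2$. The quantile coupling $(X_u)$ of these
laws thus satisfies $X_0-2\le X_u\le X_0$. Let $\xi\in[0,2]$ be independent of it,
with density $\sum_{x\in\LL}q(x+\cdot)$. Then $X_\xi+\xi$ has density $q$ and is
within $2$ of $X_0$.

(iii) Let $r=\lambda\sigma^2$. Since $V''\ge\sigma^{-2}$, the ratio
$\tilde q(y)/q(y-r)$ is non-increasing and $\tilde q(y)/q(y+r)$ is non-decreasing.
So $\tilde q$ lies stochastically between the translates of $q$ by $-r$ and by $r$.
The quantile coupling gives the result.
\end{proof}

Now let $(L,a,b)$ be admissible. Take $m=\lfloor L/2\rfloor$, $m'=L-m$ and
$\LL=a+m+2\Z$, and define
\[
\nu^\circ=\sum_{x\in\LL,\ x>0}2q(x)\,\nu_x .
\]
By Lemma \ref{oneD}(i), the total mass $\theta$ of $\nu^\circ$ is $1+O(1/L)$.

\begin{lemma}\label{unpin}
For $L\ge32$ there is a kernel $R$ with $\nu^\circ R=\theta\nu$ which, for every $t$,
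changes the value of the path at time $t$ by at most $C(1+|t-m|)^{-1/2}$.
\end{lemma}

\begin{proof}
Let $k_*\ge5$ be the least integer with $2^{k_*}>m$. Put $I_k=[m-2^k,m+2^k]$ for
$4\le k<k_*$, and $I_{k_*}=[0,L]$. In all cases $|t-m|\le2^k$ on $I_k$. Let $\G_k$
be the $\sigma$-field generated by the path outside the interior of $I_k$.

Under $\nu$ and given $\G_k$, the path on $I_k$ is a Bessel bridge. Let $q_k$ be the
conditional density of its value at time $m$, and let
$\theta_k=\sum_{x\in\LL}2q_k(x)$. Then $\theta_{k_*}=\theta$. By Lemma
\ref{oneD}(i), we have $|\theta_k-1|\le\min(3/8,12\cdot2^{-k})$ for all values of the
endpoints, so
\[
|\log\theta_k|\le C2^{-k}.
\]
By Bayes' formula, $\theta_k$ is the density of $\nu^\circ$ with respect to $\nu$ on
$\G_k$. Hence $\nu^{(k)}=\theta^{-1}\theta_k\,\nu$ is a probability measure which
agrees with $\nu^\circ/\theta$ on $\G_k$, and $\nu^{(k_*)}=\nu$.

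Given $\G_4$, the laws $\nu^\circ/\theta$ and $\nu^{(4)}$ differ only through the law
of the value at time $m$. For the first it is proportional to $q_4$ on $\LL$, and for
the second it is $q_4$. By Lemma \ref{oneD}(ii) and \eqref{eq:mix}, they can be
coupled so that the paths coincide outside $I_4$ and differ by at most $2$ inside.

Next, $\nu^{(k)}$ and $\nu^{(k+1)}$ agree on $\G_{k+1}$. Given $\G_{k+1}$, the second
is a Bessel bridge on $I_{k+1}$, and the first is the same bridge weighted by
$\theta_k/\theta_{k+1}$. By Lemma \ref{bessel}(ii), they can be coupled so that the
paths coincide outside $I_{k+1}$ and differ by at most
$C2^{k/2}2^{-k}=C2^{-k/2}$ inside. These conditional couplings can be chosen
measurably \cite[Corollary 5.22]{VIL}.

Let $R$ be the composition of all these steps. The first one affects time $t$ only
if $|t-m|\le16$, and the step from $k$ to $k+1$ only if $|t-m|\le2^{k+1}$. Summing
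the geometric series gives the bound.
\end{proof}

\subsection{From short bridges to long ones}

Fix $\beta\in(0,1/2)$, and choose $\kappa\in(3/5,2/3)$ so close to $2/3$ that
\begin{equation}\label{eq:kappa}
\kappa\beta<2\kappa-1 .
\end{equation}
An admissible triple is \emph{flat} if $|\Delta|\le L^\kappa$, and \emph{steep}
otherwise. Put $c_L=(1+L^{-1/5})/30$, so that $c_L\le1/15$.

\begin{proposition}\label{prop}
For every admissible triple, a uniform element $S$ of $\PP_L^{a,b}$ can be coupled
with a continuous path $\omega$, of law $\mu_L^{a,b}$ say, in such a way that:
\begin{itemize}
\item[(A)] $\ell_L(a,b)\,\mu_L^{a,b}\le
\exp\big(C_1/L-c_L\Delta^4/L^3\big)\,\nu_L^{a,b}$;
\item[(B)] $\mu_L^{a,b}=\nu_L^{a,b}$ if the triple is flat;
\item[(C)] $\E\big(\exp|\omega(t)-s(t)|^\beta\mid S=s\big)\le C$ for all
$s\in\PP_L^{a,b}$ and $t\in[0,L]$.
\end{itemize}
\end{proposition}

\begin{proof}
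We construct the coupling and prove (A) and (B) by induction on $L$. Then we prove
(C). By \eqref{eq:up}, property (A) holds whenever $\mu_L^{a,b}=\nu_L^{a,b}$.

Let $L_*\ge32$ be a large constant depending only on $\beta$. The constants in the
proofs of (A) and (B) will not depend on $L_*$. For $L<L_*$, take $\omega$ of law
$\nu_L^{a,b}$, independent of $S$.

Let $L\ge L_*$, and use the notation of Lemma \ref{unpin}. We have
\begin{equation}\label{eq:mid}
\P(S(m)=x)=2q(x)\,\frac{\ell_m(a,x)\,\ell_{m'}(x,b)}{\ell_L(a,b)}
\end{equation}
when $(m,a,x)$ and $(m',x,b)$ are admissible. Given $S(m)=x$, the two halves of $S$
are independent and uniform. Apply the construction to each half, with independent
randomness, and concatenate the results. The law $\mu'$ of this path satisfies
\begin{equation}\label{eq:concat}
\ell_L(a,b)\,\mu'=\sum_x2q(x)\,\big(\ell_m(a,x)\mu_m^{a,x}\big)\otimes
\big(\ell_{m'}(x,b)\mu_{m'}^{x,b}\big).
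\end{equation}
Set
\[
J(x)=\frac{(x-a)^4}{m^3}+\frac{(b-x)^4}{m'^3}.
\]
By convexity $J(x)\ge\Delta^4/L^3$. By (A), the term of index $x$ in
\eqref{eq:concat} is at most
\begin{equation}\label{eq:term}
2q(x)\exp\big(5C_1/L-c_{m'}J(x)\big)\,\nu_x .
\end{equation}

\medskip\noindent{\it The steep case.}
We obtain $\omega$ by applying $R$ to the concatenated path. By \eqref{eq:term} and
Lemma \ref{unpin},
\[
\ell_L(a,b)\,\mu'R\le\theta\exp\big(5C_1/L-c_{m'}\Delta^4/L^3\big)\,\nu .
\]
Since $m'\le2L/3$ and $|\Delta|>L^{3/5}$, we have
$(c_{m'}-c_L)\Delta^4/L^3\ge cL^{-4/5}$. This exceeds $5C_1/L+\log\theta$ when $L_*$
is large, and (A) follows.

\medskip\noindent{\it The flat case.}
Let $x_0=a+m\Delta/L$. If $|x-x_0|\le L^\kappa/10$, then
\[
\max(|x-a|,|b-x|)\le\Big(\frac{m'}L+\frac1{10}\Big)L^\kappa\le m^\kappa
\]
for large $L_*$, because $2^{-2/3}>3/5$. For such a positive $x\in\LL$, both halves
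are therefore admissible and flat. By (B) and \eqref{eq:llt}, the term of index $x$
in \eqref{eq:concat} is then equal to $2q(x)\ell_m(a,x)\ell_{m'}(x,b)\,\nu_x$, and
\begin{equation}\label{eq:flat}
\ell_m(a,x)\,\ell_{m'}(x,b)=\exp\big(-J(x)+O(L^{-2/3})\big).
\end{equation}

Call $x$ \emph{central} if $|x-x_0|\le L^\kappa/20$. Let $\chi$ be equal to $1$ at
central points, equal to $0$ for $|x-x_0|\ge L^\kappa/10$, and affine in between. On
the support of $\chi$ we have $J\le CL^{4\kappa-3}$ and $|J'|\le CL^{3\kappa-3}$.
Hence $\psi=-\chi J$ is $CL^{3\kappa-3}$-Lipschitz, and $-J\le\psi\le0$. For positive
$x\in\LL$, put
\[
w(x)=\begin{cases}\ell_m(a,x)\,\ell_{m'}(x,b)&\text{if $x$ is central},\\
\exp\big(\psi(x)+C_2L^{-2/3}\big)&\text{otherwise},\end{cases}
\]
and let $\nu^w=\sum_x2q(x)w(x)\nu_x$. If the constant $C_2$ is large enough, then
\[
\ell_L(a,b)\,\mu'\le\nu^w
\]
term by term, with equality for the central terms. This follows from
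\eqref{eq:flat} when $|x-x_0|\le L^\kappa/10$, and from \eqref{eq:term} otherwise.
Moreover $\log w=\psi+O(L^{-2/3})$ everywhere.

Let $Z$ be the total mass of $\nu^w$. Since $1-e^{-2ab/L}\ge1/L$ and
$1\le\sigma^2\le L/4$, formula \eqref{eq:q} gives $q(x)\le Le^{-2(x-x_0)^2/L}$. Thus
\[
Z-\ell_L(a,b)\le C\sum_{x\text{ not central}}q(x)
\le CL^2\exp(-L^{2\kappa-1}/200).
\]
By \eqref{eq:llt} we also have $\ell_L(a,b)\ge c$. So, for large $L_*$,
\begin{equation}\label{eq:dom}
\mu'\le(1+\eta_L)\,\nu^w/Z,\qquad\text{where }\
\eta_L=\exp(-L^{2\kappa-1}/400)\le1/4 .
\end{equation}

We now carry $\nu^w/Z$ to $\nu$ in three steps.
\begin{itemize}
\item Apply $R$. It moves the value at time $m$ by at most $C$, and $\psi$ is
$C/L$-Lipschitz. Hence $\nu^wR$ has density
$\exp\big(\psi(\omega(m))+O(L^{-2/3})\big)$ with respect to $\nu$.
\item By Lemma \ref{oneD}(iii) and \eqref{eq:mix}, a kernel $T_1$ sends
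$e^{\psi(\omega(m))}\nu$ to a multiple of $\nu$ and moves paths by at most
$CL^{3\kappa-2}$. The logarithm of the density of $\nu^wRT_1/Z$ with respect to $\nu$
is then a constant plus $O(L^{-2/3})$.
\item By Lemma \ref{bessel}(ii), a kernel $T_2$ sends $\nu^wRT_1/Z$ to $\nu$ and
moves paths by at most $CL^{-1/6}$.
\end{itemize}
By \eqref{eq:dom}, $\mu'RT_1T_2\le(1+\eta_L)\nu$. Lemma \ref{bessel}(iii) provides a
kernel $U$ with $\mu'RT_1T_2U=\nu$. It moves paths by at most $GL^\kappa$, where
$\P(G\ge k)=(2\eta_L)^k$. We obtain $\omega$ by applying $R,T_1,T_2,U$ in turn to the
concatenated path. This gives (B), and hence (A).

\medskip\noindent{\it Proof of (C).}
Fix $s$ and $t$, and condition on $S=s$. Follow nested blocks of the recursion which
contain $t$, from $[0,L]$ down to the first block of length less than $L_*$. Let
$L_0=L,L_1,\dots,L_p$ be their lengths, so that $L_{j+1}\le2L_j/3$. For $j<p$, let
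$t_j$ be the time at which block $j$ is cut. By construction,
\begin{align}
|\omega(t)-s(t)|\le{}&D+\sum_{j<p}G_jL_j^\kappa
+C\sum_{j<p}\big(L_j^{3\kappa-2}+L_j^{-1/6}\big)\nonumber\\
&+C\sum_{j<p}(1+|t-t_j|)^{-1/2}.\label{eq:sum}
\end{align}
Here $D$ is the uniform distance between $s$ and the Bessel bridge drawn on the last
block, and $G_j=0$ if block $j$ is steep. The variables $D,G_0,\dots,G_{p-1}$ are
independent.

The second sum in \eqref{eq:sum} is bounded, because $\kappa<2/3$. To bound the
third, let $i<j<p$. The time $t_i$ is not interior to block $j$, so
$|t_i-t_j|\ge L_j/3$. Among the indices $j$ with $|t-t_j|\le2^k$, all but the
smallest therefore satisfy $L_j\le6\cdot2^k$. There are at most $C(k+1)$ such
indices, and the third sum is at most $C\sum_{k\ge0}(k+1)2^{-k/2}<\infty$.

The bridge on the last block is a Brownian bridge of duration less than $L_*$,
conditioned on an event of probability at least $1-e^{-2/L_*}$. So $D$ has a
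Gaussian tail, uniformly in $s$ and $t$. Finally, by \eqref{eq:kappa},
\[
\E\exp\big((G_jL_j^\kappa)^\beta\big)\le
1+\sum_{k\ge1}\Big(2\eta_{L_j}\exp(L_j^{\kappa\beta})\Big)^k\le1+\frac1{L_j}
\]
when $L_*$ is large. The product of these bounds over $j$ is bounded. Since
$x\mapsto x^\beta$ is subadditive, (C) follows from \eqref{eq:sum}.
\end{proof}

\subsection{From positive bridges to excursions, bridges and walks}\label{sec:end}

\noindent{\bf Proof of Theorem \ref{main}(i).}
The triple $(2n,1,1)$ is flat. Proposition \ref{prop} couples $S+1$ with a path
$\omega$ of law $\nu_{2n}^{1,1}$ so that (C) holds. As $\vep\downarrow0$, the law
$\nu_{2n}^{\vep,\vep}$ converges weakly to that of $\e_{2n}$ (Durrett, Iglehart and
Miller \cite{DIM}). The couplings of $\nu_{2n}^{1,1}$ and $\nu_{2n}^{\vep,\vep}$
given by Lemma \ref{bessel}(i) are thus tight, and in the limit
\begin{equation}\label{eq:exc}
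W\big(\nu_{2n}^{1,1},\ \text{law of }\e_{2n}\big)\le2 .
\end{equation}
Applying the corresponding kernel to $\omega$ gives an excursion with
$|\e_{2n}(t)-S(t)|\le|\omega(t)-S(t)-1|+3$. This proves \eqref{eq:main}.
\hfill$\Box$\medskip

\noindent{\bf Proof of Corollary \ref{cor}.}
Take $\beta=1/4$. Since $x\le24\exp(x^{1/4})$ for $x\ge0$, we get
$\|\E(\e_{2n}\mid S)-S\|\le K:=24C_{1/4}$. By Jensen's inequality,
\[
F(u_{2n})\le F\big(\E(\e\mid S)\big)+\frac K{\sqrt{2n}}
\le\E\Big(F(\e)+\frac K{\sqrt{2n}}\ \Big|\ S\Big).
\]
Apply $\phi$, use Jensen's inequality again, and take expectations.
\hfill$\Box$\medskip

\noindent{\bf Bridges and walks.}
For $a>2n$, the set $\PP_{2n}^{a,a}$ consists of all Bernoulli bridges with $2n$
steps from $a$ to $a$. As $a\to\infty$, the path $\omega-a$ of Proposition
\ref{prop} converges in law to a Brownian bridge. The pairs $(S-a,\omega-a)$ are
tight, and the first coordinate has a fixed law with finite support. By Fatou's
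lemma, (C) holds for any subsequential limit. This is \eqref{eq:main} for bridges.

Now restrict such a coupling of bridges of length $2M$ to $[0,2n]$. The bound
persists if we condition only on the first $2n$ steps. Letting $M\to\infty$ in the
same way gives \eqref{eq:main} for the simple random walk and Brownian motion. In
both cases the proof of Corollary \ref{cor} is unchanged.

\subsection{The exponent $1/2$}

It remains to prove Theorem \ref{main}(ii). Suppose that \eqref{eq:main} holds at
$t=n$, for all $n$ and some $\beta>1/2$. We may assume $\beta<1$. By \eqref{eq:exc},
$X=S(n)+1$ can then be coupled with a variable $Y$ of density
$q(y)\propto e^{-y^2/n}\sinh^2(y/n)$, $y>0$, so that
$\E(\exp|Y-X|^\beta\mid X)\le C$.

Fix $A>0$, and put $\lambda=An^{-1/3}$ and $M=\lambda n$. Below, $c$ and $C$ do not
depend on $A$, while the terms $O(\cdot)$ and $o(\cdot)$ may. Let
$d=\min(|Y-X|,M)$. Since $\beta>1/2$, we have $\lambda M^{1-\beta}\to0$. So for large
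$n$ we have $\lambda d\le d^\beta/2$, and
\[
e^{\lambda d}\le1+\lambda d\,e^{d^\beta/2}\le1+C\lambda\,e^{d^\beta}.
\]
As $X\ge0$, we also have $\min(Y,M)\le X+d$. Therefore
\begin{equation}\label{eq:low}
\E\big(e^{\lambda Y};\,Y\le M\big)\le(1+C\lambda)\,\E\,e^{\lambda X}.
\end{equation}

The density $q_\lambda(y)=e^{\lambda y}q(y)/\E e^{\lambda Y}$ is proportional to
$e^{-(y-M/2)^2/n}\sinh^2(y/n)$. For $n\ge2$, the integral of this function over
$[M/2,\infty)$ is at least $\lambda^2/4$, so
\[
q_\lambda(y)\le\lambda^{-2}\exp\big(-(y-M/2)^2/n+2y/n\big).
\]
Let $\LL=n+1+2\Z$. Since $M^2/n=A^2n^{1/3}$, both $\int_M^\infty q_\lambda$ and
$\sum_{x\in\LL,\,x\le M/4}q_\lambda(x)$ are $O(1/n)$. By Lemma \ref{oneD}(i),
$\sum_{x\in\LL}2q_\lambda(x)=1+O(1/n)$. Formula \eqref{eq:mid} and Lemma \ref{local}
now give
\[
\frac{\E\,e^{\lambda X}}{\E\,e^{\lambda Y}}\le
\sum_{x\in\LL}2q_\lambda(x)\exp\Big(\frac Cn-\frac{2(x-1)^4}{15n^3}\Big)
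\le1-cA^4n^{-1/3}+o(n^{-1/3}).
\]
Dividing \eqref{eq:low} by $\E e^{\lambda Y}$, we obtain
\[
1-O(1/n)\le\big(1+CAn^{-1/3}\big)\big(1-cA^4n^{-1/3}+o(n^{-1/3})\big).
\]
Letting $n\to\infty$ yields $cA^4\le CA$, which is false for large $A$. The proof
of Theorem \ref{main} is complete. \hfill$\Box$

\end{document}
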